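\documentclass{amsart}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\A{\mathcal A}
\def\K{\mathcal K}
\def\U{\mathcal U}
\def\PP{\mathcal P}
\def\TT{\mathbf T}
\def\HD{\mathsf H_D}
\def\HN{\mathsf H_N}

\title[Weighted least squares and null controls]{On the rate of convergence of a weighted least-squares approach to null controls for incompressible flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider distributed null controls for the Stokes and Navier--Stokes systems in a smooth bounded domain of $\mathbb R^2$ or $\mathbb R^3$. M\"unch and Pedregal proved that steepest descent for a least-squares functional converges, with no rate, to a null control of the Stokes system. We introduce a Carleman-weighted variant of their functional and of their metric. Its gradient is computed from uncoupled scalar heat and elliptic problems. For the Stokes system and every initial guess in the weighted class, the error on velocity, pressure and control after $k$ steps is $O(\exp(-ck^{1/5}))$. For the Navier--Stokes system with solenoidal $H^1_0$ data of any size, the iterates either tend to infinity or converge at the same rate to a null-controlled solution. Convergence holds for small data with an explicit initial guess, and for arbitrary data if the guess is close enough to a zero of the functional.
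\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Throughout, $\Omega$ is a bounded connected open subset of $\mathbb R^N$, $N\in\{2,3\}$, with $C^\infty$ boundary $\Gamma$ and outer normal $n$. The set $\omega\subset\Omega$ is open and nonempty, and $T,\nu>0$. We put $Q_T=\Omega\times(0,T)$, $q_T=\omega\times(0,T)$ and $\Sigma_T=\Gamma\times(0,T)$. Spaces of scalar and of vector functions are written alike. As usual, $H$ is the space of solenoidal $L^2$ fields with zero normal trace, and $V=H\cap H^1_0(\Omega)$. We study
\begin{equation}\label{NS}
\left\{\begin{aligned}
&y_t-\nu\Delta y+\kappa(y\cdot\nabla)y+\nabla\pi=f1_\omega,\quad\nabla\cdot y=0\quad\text{in }Q_T,\\
&y=0\quad\text{on }\Sigma_T,\qquad y(0)=y_0,
\end{aligned}\right.
\end{equation}
with $\kappa=0$ (Stokes) or $\kappa=1$ (Navier--Stokes). A solution is \emph{null-controlled} if $y(T)=0$. Triplets $(y,\pi,f)$ are measured in the space of strong solutions
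\[
\U=W(0,T)\times L^2(0,T;H^1(\Omega))\times L^2(q_T),\qquad W(I)=L^2(I;H^2\cap H^1_0)\cap H^1(I;L^2).
\]
Null controls for the Stokes system go back to Fursikov and Imanuvilov (see \cite{FI,FGIP}). We shall use the following quantitative form.

\begin{theorem}[Chaves-Silva--Lebeau \cite{CSL}]\label{cost}
There is $C>0$ such that, for $0<\delta\le1$, every $y_0\in H$ is driven to zero at time $\delta$ through the Stokes system by a control with $\|f\|_{L^2(\omega\times(0,\delta))}\le e^{C/\delta}\|y_0\|_H$.
\end{theorem}

Computing such controls by duality is severely ill-posed. Following an idea of Pedregal \cite{P}, M\"unch and Pedregal \cite{MP} minimize instead a norm of the residual of the Stokes system among the triplets that already satisfy the initial, boundary and final conditions. They show that all critical points are solutions, and that steepest descent converges strongly \cite[Propositions 2.1 and 3.1]{MP}. Each step requires only well-posed direct problems. They obtain no rate, and observe that the lack of coercivity may rule one out. They do not treat the control of the Navier--Stokes system.

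Several later methods use Carleman weights. Fern\'andez-Cara, M\"unch and Souza \cite{FMS} discretize the weighted optimality system of the Stokes control problem. For Navier--Stokes they propose iterations that solve a linear null control problem at each step. Fern\'andez-Cara, Morales and Souza \cite{FMoS} truncate the weights and apply Uzawa iterations to each truncated problem, an exact control being reached as the truncation is removed. Closest to our work, Lemoine, Mar\'in-Gayte and M\"unch \cite{LMM} minimize a Carleman-weighted least-squares functional for a class of semilinear heat equations. Their damped Newton method is superlinear, but each descent direction is itself an exact null-controlled solution of the linearized equation. The direct Navier--Stokes problem is treated in a similar way in \cite{LM}.

We keep the main feature of \cite{MP}: no control problem is solved inside the iteration. For a weighted functional $E$ on an affine space $\A$, we prove the following.
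\begin{itemize}
\item For the Stokes system and every initial guess in $\A$, gradient descent with a small fixed step yields triplets that converge in $\U$ to a null-controlled solution, with error $O(\exp(-ck^{1/5}))$. Conjugate gradients give $O(\exp(-ck^{1/3}))$ if the initial residual decays fast enough at $T$ (Theorem \ref{thS}).
\item For the Navier--Stokes system, every $y_0\in V$ and every initial guess in $\A$, the descent with an explicit step rule either tends to infinity or converges, with error $O(\exp(-ck^{1/5}))$. Convergence holds on an open set of guesses containing all zeros of $E$. For small $y_0$ this set contains an explicit guess (Theorem \ref{thNS}).
\end{itemize}
To our knowledge, no rate was known for a descent of this kind towards an exact null control of the Stokes system, and no convergence theorem was known for the Navier--Stokes system.

We change both the functional and the metric of \cite{MP}, and claim nothing about the speed of the original iteration. The boundary is smooth here, whereas it is Lipschitz in \cite{MP}. We do not study discretization, and we do not know whether the exponents are optimal.

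Section \ref{s2} introduces $E$ and states a coercivity estimate with a polynomial loss at $t=T$. Section \ref{s3} derives the rates from it, and Section \ref{s4} deals with the Navier--Stokes system. The coercivity estimate is proved in Section \ref{s5}.

\section{A weighted least-squares reformulation}\label{s2}

Fix balls $\omega_0\Subset\omega_1\Subset\omega_2\Subset\omega$ and $\chi\in C_c^\infty(\omega_2)$ with $\chi=1$ on $\omega_1$. As in \cite{FI}, take $\psi\in C^\infty(\overline\Omega)$ with $\psi>0$ in $\Omega$, $\psi=0$ on $\Gamma$ and $\nabla\psi\ne0$ on $\overline\Omega\setminus\omega_0$. Set
\[
\beta(x)=e^{2\lambda\|\psi\|_\infty}-e^{\lambda\psi(x)},\qquad\tau(t)=\frac{s}{(T-t)^8},\qquad\rho=e^{\tau\beta}.
\]
We fix $\lambda$, and then $s$, so large that the two Carleman inequalities recalled in Section \ref{s5} apply and
\[
\beta\ge3,\qquad\tau\ge3,\qquad0\le\tau'\le\tau^{9/8}.
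\]
Constants $C,c>0$ may depend on $\Omega,\omega,T,\nu$ and on these choices. Unless otherwise stated, they do not depend on $y_0$.

We write $\|\cdot\|_0$ and $\|\cdot\|_Q$ for the norms of $L^2(\Omega)$ and $L^2(Q_T)$. We put $\|\phi\|_{j,\tau}^2=\sum_{i=0}^j\tau^{2(j-i)}\|\nabla^i\phi\|_0^2$, and $\|\cdot\|_{-1,\tau}$ is the norm on $H^1(\Omega)'$ dual to $\|\cdot\|_{1,\tau}$. Note that $\tau^2\|\phi\|_{-1,\tau}\le\|\phi\|_{1,\tau}$. Let $Y_2$ be the Hilbert space with norm $(\int_0^T\|\cdot\|_{-1,\tau}^2dt)^{1/2}$, and let
\[
Z=\{z\in W(0,T):\tau^2z\in L^2(Q_T)\},\qquad
\K=\Big\{\phi:\int_0^T\big(\|\phi\|_{1,\tau}^2+\|\phi_t\|_{-1,\tau}^2\big)dt<\infty,\ \phi(0)=0\Big\}.
\]
Denote by $\HD$ and $\HN$ the operator $\partial_t+\tau^2-\Delta$ with Dirichlet and with (weak) Neumann conditions. We use the norms
\[
\|z\|_Z^2=\|\HD z\|_Q^2+\|\nabla z(0)\|_0^2,\qquad\|\phi\|_\K=\|\HN\phi\|_{Y_2}.
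\]
For $t<T$, expanding the squares gives
\begin{align}
\int_0^t\|\HD z\|_0^2&=\int_0^t\big(\|z_t\|_0^2+\|(\tau^2-\Delta)z\|_0^2-2\tau\tau'\|z\|_0^2\big)+\Big[\|z\|_{1,\tau}^2\Big]_0^t,\notag\\
\int_0^t\|\HN\phi\|_{-1,\tau}^2&=\int_0^t\big(\|\phi_t\|_{-1,\tau}^2+\|\phi\|_{1,\tau}^2\big)+\|\phi(t)\|_0^2.\label{idN}
\end{align}
Since $2\tau\tau'\le\tau^4/2$, the square $\|z\|_Z^2$ is equivalent to $\int_0^T(\|z_t\|_0^2+\|z\|_{2,\tau}^2)$. Likewise $\|\phi\|_\K^2$ is equivalent to the integral defining $\K$. Solving on each $(0,t)$ shows that $\HN:\K\to Y_2$ is onto.

Our unknown is $u=(y,\pi,f,e)$. The scalar $e$ is a fictitious control in the divergence equation, a device used for instance in \cite{GGP}; it is removed below. Let $X$ be the Hilbert space of all $u$ with $\rho y\in Z$, $y(0)\in V$, $\rho e\in\K$ and
\[
\|u\|^2=\|\rho y\|_Z^2+\int_0^T\|\rho\pi\|_{1,\tau}^2dt+\|\rho f\|_{L^2(q_T)}^2+\|\rho e\|_\K^2<\infty.
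\]
For $y_0\in V$ let
\[
\A=\{u\in X:y(0)=y_0\},\qquad\A_0=\{u\in X:y(0)=0\}.
\]
Residuals lie in $Y=L^2(Q_T)\times Y_2$, whose norm is also written $\|\cdot\|$. We define
\begin{gather*}
Lu=\big(\rho(y_t-\nu\Delta y+\nabla\pi-f1_\omega),\ \HN[\rho(\nabla\cdot y-\chi e)]\big),\qquad B(u,\tilde u)=\big(\rho(y\cdot\nabla)\tilde y,\ 0\big),\\
F(u)=Lu+\kappa B(u,u),\qquad E(u)=\tfrac12\|F(u)\|^2.
\end{gather*}
An explicit element of $\A$ is $u_*=\zeta(t)(y_S,\pi_S,0,0)$. Here $(y_S,\pi_S)$ is the uncontrolled Stokes flow from $y_0$, with mean-zero pressure, and $\zeta$ is smooth, equal to $1$ near $0$ and to $0$ for $t\ge T/2$. We have $\|u_*\|\le C\|y_0\|_V$.

Let $\mathcal B$ be the Bogovski\u\i\ operator of the ball $\omega_2$. For every real $j$ it is bounded from $H^j(\mathbb R^N)$ to $H^{j+1}(\mathbb R^N)$ on distributions supported in $\overline{\omega_2}$, it preserves this support condition, and $\nabla\cdot\mathcal Bh=h$ when $\int h=0$ (see \cite{CM}). With $u$ we associate the triplet $\PP u=(\hat y,\hat\pi,\hat f)$ given by
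\begin{gather*}
\hat y=y-\mathcal B(\chi e),\qquad\hat\pi=\pi-\frac1{|\Omega|}\int_\Omega\pi,\\
\hat f=f+(\partial_t-\nu\Delta)(\hat y-y)+\kappa\big[(\hat y\cdot\nabla)\hat y-(y\cdot\nabla)y\big].
\end{gather*}
The terms added to $f$ are supported in $\overline{\omega_2}$.

Finally we set
\[
[u]=\sup_{0\le t<T}e^{\tau(t)}\|y(t)\|_{H^1},\qquad w(t)=\exp\big(-\theta\,\tau(t)^{5/8}\big),\quad0\le\theta\le1.
\]
The auxiliary weight $w$ appears only in the analysis. It satisfies
\begin{equation}\label{w}
|w'|\le\theta\,\tau^{3/4}w,\qquad e^{-\tau}\le w\le1,\qquad\tau^2\le Ce^\tau w.
\end{equation}

\begin{lemma}\label{basic}
For $u,\tilde u\in X$, with $C$ independent of $\theta$,
\begin{gather}
\|Lu\|\le C\|u\|,\qquad[u]\le C\|wu\|,\qquad\|wu\|\le C\|u\|,\label{b1}\\
\|e^\tau wB(u,\tilde u)\|+\|e^\tau wB(\tilde u,u)\|\le C[u]\,\|w\tilde u\|,\label{b2}\\
\|\PP u-\PP\tilde u\|_\U\le C\big(1+\kappa\|wu\|+\kappa\|w\tilde u\|\big)\|w(u-\tilde u)\|.\label{b3}
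\end{gather}
If $u\in\A$, then $\hat y(0)=y_0$ and $\hat y(T)=0$. If also $E(u)=0$, then $\PP u$ is a null-controlled solution of \eqref{NS}.
\end{lemma}

\begin{proof}
Conjugation by $\rho$ changes $\partial_t$ into $\partial_t-\tau'\beta$ and $\nabla$ into $\nabla-\tau\nabla\beta$. For $z\in Z$ we have $\|\partial_t\nabla\cdot z\|_{-1,\tau}\le\|z_t\|_0$, because $z=0$ on $\Gamma$. Hence $\|\rho\nabla\cdot y\|_\K\le C\|\rho y\|_Z$, and $L$ is bounded. Multiplication by $w$ is bounded by \eqref{w}. The factor $e^\tau(w\rho)^{-1}\le e^{-\tau}$ absorbs all powers of $\tau$, and $Z\subset C([0,T];H^1)$. This gives \eqref{b1}.

The Sobolev and Agmon inequalities give
\begin{equation}\label{prod}
\|(a\cdot\nabla)b\|_0+\|(b\cdot\nabla)a\|_0\le C\|a\|_{H^1}\|b\|_{H^1}^{1/2}\|b\|_{H^2}^{1/2}
\end{equation}
and $\||a||b|\|_0\le C\|a\|_{H^1}\|b\|_{H^1}$. So at each time
\[
\|\rho(y\cdot\nabla)\tilde y\|_0+\|\rho(\tilde y\cdot\nabla)y\|_0\le C\|y\|_{H^1}\|\rho\tilde y\|_{2,\tau},
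\]
which proves \eqref{b2}.

As above, $\|wu\|$ controls $(y,\pi,f)$ in $\U$ and $\chi e$ in $L^2(0,T;H^1(\mathbb R^N))\cap H^1(0,T;H^{-1}(\mathbb R^N))$. It therefore controls $\mathcal B(\chi e)$ in $W(0,T)$, and \eqref{b3} follows from \eqref{prod}. Since $e(0)=0$, we have $\hat y(0)=y_0$. Since $\hat y$ is continuous in time and $\tau\hat y\in L^2(Q_T)$, we have $\hat y(T)=0$. If $E(u)=0$, then $\chi e=\nabla\cdot y$ has mean zero, so $\nabla\cdot\hat y=0$. The momentum equation holds by the definition of $\hat f$.
\end{proof}

For $u\in X$ define $\TT_u:\A_0\to Y$ by $\TT_uv=Lv+\kappa B(u,v)+\kappa B(v,u)$. The gradient of $E$ on $\A$ is $\nabla E(u)=\TT_u^*F(u)\in\A_0$. We write $L^*$ for $\TT_0^*$. The next result replaces the missing coercivity. It is proved in Section \ref{s5}.

\begin{proposition}\label{inverse}
For every $R\ge1$ there is $\Lambda_R\ge1$ with the following property. If $\kappa[u]\le R$ and $\tau^{5/4}r\in Y$, there is $v\in\A_0$ with $\TT_uv=r$ and $\|v\|\le\Lambda_R\|\tau^{5/4}r\|$.
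\end{proposition}

Given any $r\in Y$, solve $\TT_uv=\tau^{-5/2}r$ and take the scalar product with $r$. This gives
\begin{equation}\label{coer}
\|\tau^{-5/4}r\|\le\Lambda_R\|\TT_u^*r\|\qquad\text{for all }r\in Y,\text{ whenever }\kappa[u]\le R.
\end{equation}
In particular every critical point of $E$ is a zero, for both systems and without any smallness assumption.

\begin{remark}
In the variable $\rho u$, the computation of $\nabla E(u)$ splits into uncoupled scalar problems. One solves a backward and a forward problem for $\HD$ (componentwise), the same for $\HN$, and Neumann problems for $\tau^2-\Delta$. These operators involve neither $\omega$ nor $\beta$. The coefficients of $L$ grow only like powers of $\tau$, and the exponential weight survives only as the small factor $\rho^{-1}$ in $B$. The map $\PP$ plays no part in the iteration.
\end{remark}

\section{Rate of convergence of minimizing sequences for $E$}\label{s3}

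Given $u^0\in\A$, we consider
\begin{equation}\label{descent}
u^{k+1}=u^k-\eta_k\nabla E(u^k),\qquad\eta_k=\frac{\eta}{1+\kappa[u^k]^2+\kappa E(u^k)}.
\end{equation}
Here $\eta\in(0,\eta_0]$ is fixed. The threshold $\eta_0$ is given by Lemma \ref{step} and does not depend on $y_0$ or $u^0$. Outside that lemma, constants may also depend on $\eta$. We write $r^k=F(u^k)$.

\begin{theorem}\label{thS}
Let $\kappa=0$, $y_0\in V$ and $u^0\in\A$.
\begin{enumerate}
\item[(i)] The sequence \eqref{descent} converges in $X$ to the orthogonal projection $u^\infty$ of $u^0$ on $\{u\in\A:E(u)=0\}$. The triplet $\PP u^\infty$ is a null-controlled solution, and
\begin{equation}\label{rate}
\|\PP u^k-\PP u^\infty\|_\U\le C\exp\big(-ck^{1/5}\big)\sqrt{E(u^0)},\qquad k\ge0,
\end{equation}
with $C,c$ independent of $y_0$ and $u^0$.
\item[(ii)] Assume that $e^\tau r^0\in Y$, as is the case for $u^0=u_*$. Let $\bar u^k$ be the conjugate gradient iterate, that is, the minimizer of $E$ on $u^0+\operatorname{span}\{(L^*L)^jL^*r^0:0\le j<k\}$. Then
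\[
\|\bar u^k-u^\infty\|+\|\PP\bar u^k-\PP u^\infty\|_\U\le C\exp\big(-ck^{1/3}\big)\|e^\tau r^0\|.
\]
\end{enumerate}
\end{theorem}

The theorem rests on the following statement, which covers both values of $\kappa$.

\begin{proposition}\label{bounded}
Let $R\ge1$, and let $w$ correspond to the number $\theta_R$ of Lemma \ref{step}. If $\kappa E(u^0)\le R$ and $\kappa[u^k]\le R$ for all $k$, then $u^k$ converges in $X$ to a zero $u^\infty$ of $E$, and
\[
\|w(u^k-u^\infty)\|\le C_R\exp\big(-c_Rk^{1/5}\big)\sqrt{E(u^0)}.
\]
\end{proposition}

The idea is that the descent decreases $\|wF(u)\|$ as well as $\|F(u)\|$. We show this by conjugating with $w$, in the manner of Agmon's estimates. We then combine the two norms as is done with weak Poincar\'e inequalities \cite{RW}.

\begin{lemma}\label{step}
There is $\eta_0\in(0,1]$, with $\eta_0\|L\|^2\le1$, such that the following holds for $0<\eta\le\eta_0$. Let $u\in\A$ and put
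\[
r=F(u),\quad d=\nabla E(u),\quad S=1+\kappa[u]^2+\kappa E(u),\quad\bar\eta=\eta/S,\quad r^+=F(u-\bar\eta d).
\]
Then
\begin{equation}\label{dec0}
\|r^+\|^2\le\|r\|^2-\tfrac12\bar\eta\|d\|^2.
\end{equation}
Moreover, for each $R\ge1$ there is $\theta_R\in(0,1]$ such that, if $\kappa[u]\le R$ and $\theta=\theta_R$,
\begin{equation}\label{dec}
\|wr^+\|^2\le\|wr\|^2-\tfrac12\bar\eta\|wd\|^2,\qquad\frac{\|\tau^{-5/4}wr\|}{2\Lambda_R}\le\|wd\|\le C_R\|wr\|.
\end{equation}
\end{lemma}

\begin{proof}
Write $\TT=\TT_u$. By Lemma \ref{basic}, $\|\TT\|\le C(1+\kappa[u])\le C\sqrt S$.

\emph{Commutators.} Multiplication by $w$ is self-adjoint on $Y$. For $v=(y,\pi,f,e)\in\A_0$,
\begin{equation}\label{c1}
\TT(wv)=w\TT v+w'Jv,\qquad Jv=\big(\rho y,\ \rho(\nabla\cdot y-\chi e)\big),\qquad\|\tau^2Jv\|\le C\|v\|.
\end{equation}
For $z,\tilde z\in Z$ vanishing at $t=0$,
\[
\langle wz,\tilde z\rangle_Z-\langle z,w\tilde z\rangle_Z=\iint_{Q_T}w'\,(z\cdot\HD\tilde z-\HD z\cdot\tilde z).
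\]
Since $|w'|\le\theta\tau^2w$ and $w\HD z=\HD(wz)-w'z$, this is at most $C\theta\|wz\|_Z\|\tilde z\|_Z$ in modulus. The same computation applies in $\K$, with $\HN$ and the scalar product of $Y_2$. Therefore
\begin{equation}\label{c2}
|\langle wd,v\rangle-\langle d,wv\rangle|\le C\theta\|wd\|\|v\|,\qquad v\in\A_0.
\end{equation}

\emph{Positivity.} Assume $\kappa[u]\le R$, and let $\alpha=\|\tau^{-5/4}wr\|$ and $\delta=\|\TT^*(wr)-wd\|$. By \eqref{c1},
\[
\langle\TT^*(wr),v\rangle=\langle d,wv\rangle-\langle w'r,Jv\rangle,
\]
and by \eqref{w}, $|\langle w'r,Jv\rangle|\le\theta\alpha\|\tau^2Jv\|$. With \eqref{c2} and \eqref{coer} we get
\[
\delta\le C\theta(\|wd\|+\alpha),\qquad\alpha\le\Lambda_R(\|wd\|+\delta).
\]
If $\theta\Lambda_R$ is small enough, then $\alpha\le2\Lambda_R\|wd\|$ and $\delta\le\frac14\|wd\|$. In particular $\|wd\|\le\frac43\|\TT\|\|wr\|$, which proves the second part of \eqref{dec}. After a further reduction of $\theta=\theta_R$,
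\begin{equation}\label{pos}
\langle wr,w\TT d\rangle=\langle\TT^*(wr),wd\rangle-\langle w'r,J(wd)\rangle\ge\tfrac34\|wd\|^2-C\theta\alpha\|wd\|\ge\tfrac12\|wd\|^2.
\end{equation}
For $\theta=0$ the left side equals $\|d\|^2$, so the conclusion of \eqref{pos} then holds for every $u$.

\emph{The step.} We have $r^+=r-\bar\eta\TT d+\kappa\bar\eta^2B(d,d)$. By \eqref{c1} and Lemma \ref{basic},
\[
\|w\TT d\|\le C\sqrt S\|wd\|,\quad\|wB(d,d)\|\le C\|wd\|^2,\quad\kappa\|wr\|\le\sqrt{2S},\quad\kappa\|wd\|\le CS.
\]
Expanding the square and using \eqref{pos} gives
\[
\|wr^+\|^2\le\|wr\|^2-\bar\eta\|wd\|^2+C(\bar\eta^2S+\bar\eta^4S^2)\|wd\|^2\le\|wr\|^2-(1-C\eta)\bar\eta\|wd\|^2.
\]
Here $C$ depends on none of $u,R,\theta,\eta$. We take $\eta_0\le1/(2C)$. The cases $\theta=0$ and $\theta=\theta_R$ give \eqref{dec0} and \eqref{dec}.
\end{proof}

\begin{lemma}\label{decay}
Let $R\ge1$ and $\theta=\theta_R$. Assume that $\kappa E(u^0)\le R$ and that $\kappa[u^j]\le R$ for $0\le j\le k$. Then
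\[
\|wr^k\|\le\min\big(\|wr^0\|,\ 2e^{-c_Rk^{1/5}}\|r^0\|\big),\qquad\|w(u^{k+1}-u^k)\|\le C_R\|wr^k\|.
\]
\end{lemma}

\begin{proof}
Only the exponential bound is not immediate from \eqref{dec}, and we may assume $k\ge1$. Put $a_j=\|wr^j\|^2$. The steps $\eta_j$, $j\le k$, are bounded below in terms of $R$. Hence, for some $\gamma=\gamma_R\in(0,1)$,
\[
a_{j+1}\le a_j-\gamma\|\tau^{-5/4}wr^j\|^2.
\]
Let $\Xi\ge1$ and $A=e^{-2\theta\Xi^{5/8}}\|r^0\|^2$. Split the time interval into $\{\tau\le\Xi\}$ and $\{\tau>\Xi\}$. Since $\|r^j\|\le\|r^0\|$,
\[
a_j\le\Xi^{5/2}\|\tau^{-5/4}wr^j\|^2+A.
\]
Thus $a_{j+1}-A\le(1-\gamma\Xi^{-5/2})(a_j-A)$, and
\[
a_k\le\big(e^{-\gamma k\Xi^{-5/2}}+e^{-2\theta\Xi^{5/8}}\big)\|r^0\|^2.
\]
For $\Xi=k^{8/25}$, both $k\Xi^{-5/2}$ and $\Xi^{5/8}$ equal $k^{1/5}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bounded}]
By Lemma \ref{decay},
\begin{equation}\label{incr}
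\|wr^k\|+\|w(u^{k+1}-u^k)\|\le C_Re^{-c_Rk^{1/5}}\|r^0\|.
\end{equation}
It suffices to prove convergence in $X$. Indeed, the limit is then a zero of $E$, and the rate follows by summing \eqref{incr} and decreasing $c_R$.

Let $g^k=\kappa B(u^k,u^k)$. By \eqref{w} and \eqref{b2}, we have $\tau^{5/4}g^k\in Y$ and
\[
\|\tau^{5/4}(g^{k+1}-g^k)\|\le CR\|w(u^{k+1}-u^k)\|.
\]
So $g^k$ has a limit $g$ with $\tau^{5/4}g\in Y$ and $\sum\|g^k-g\|<\infty$. Since $Lu_*$ vanishes near $T$, Proposition \ref{inverse} with $u=0$ provides $u^\sharp\in\A$ with $Lu^\sharp=-g$. Put $x^k=u^k-u^\sharp\in\A_0$, so that $r^k=Lx^k+g^k-g$. By \eqref{b2} with $\theta=0$,
\[
\|(\TT_{u^k}^*-L^*)r^k\|\le CR\|e^{-\tau}r^k\|\le CR\|wr^k\|.
\]
It follows that
\[
x^{k+1}=(I-\eta_kL^*L)x^k+\varepsilon^k,\qquad\sum\|\varepsilon^k\|<\infty.
\]
We have $\eta_k\|L\|^2\le1$ and $\inf\eta_k>0$. By the spectral theorem, for each $j$ the contractions $\prod_{i=j}^k(I-\eta_iL^*L)$ converge strongly as $k\to\infty$. The discrete Duhamel formula and dominated convergence show that $x^k$ converges.
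\end{proof}

\begin{proof}[Proof of Theorem \ref{thS}]
(i) For $\kappa=0$, Proposition \ref{bounded} applies with $R=1$, and \eqref{b3} gives \eqref{rate}. All increments lie in the range of $L^*$, which is orthogonal to $\A_0\cap\ker L$. This identifies the limit.

(ii) We follow the usual spectral analysis of conjugate gradients for ill-posed problems \cite[Chapter 7]{EHN}. We may assume that $\|e^\tau r^0\|=1$. By Lemma \ref{decay},
\[
\|w(I-\eta LL^*)^jr\|\le2e^{-cj^{1/5}}\|r\|
\]
for all $r\in F(\A)$, and this set is dense in $Y$ by Proposition \ref{inverse}. Taking adjoints and using $\|w^{-1}r^0\|\le1$, we obtain
\[
\int(1-\eta\xi)^{2j}\,d\mathfrak m(\xi)\le4e^{-2cj^{1/5}},
\]
where $\mathfrak m$ is the spectral measure of $LL^*$ for $r^0$. Choosing $j=\lfloor\epsilon\xi^{-5/4}\rfloor$ with $\epsilon$ small gives
\begin{equation}\label{spec}
\mathfrak m([0,\xi])\le Ce^{-c\xi^{-1/4}},\qquad\xi>0.
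\end{equation}

Let $k\ge1$. We have $F(\bar u^k)=p_k(LL^*)r^0$, where $p_k$ minimizes $\int p^2d\mathfrak m$ among the polynomials of degree at most $k$ with $p(0)=1$. Also $\|\bar u^k-u^\infty\|^2=\int p_k^2\xi^{-1}d\mathfrak m$. Comparison with the normalized Chebyshev polynomial of $[k^{-4/3},1+\|L\|^2]$ yields
\[
\int p_k^2\,d\mathfrak m\le\mathfrak m([0,k^{-4/3}])+Ce^{-ck^{1/3}}\le Ce^{-ck^{1/3}}.
\]
If this integral is zero, we are done. Otherwise $p_k$ is the orthogonal polynomial of degree $k$ for $\xi\,d\mathfrak m$, and its zeros are positive. Let $\xi_1$ be the smallest one. Then $0\le p_k\le1-\xi/\xi_1$ on $[0,\xi_1]$, and orthogonality to $p_k/(\xi_1-\xi)$ gives
\[
\int p_k^2\,d\mathfrak m=\int p_k^2\frac{\xi_1}{\xi_1-\xi}\,d\mathfrak m\le\mathfrak m([0,\xi_1]).
\]
With $\xi_0=\min(\xi_1,k^{-4/3})$, the last two bounds and \eqref{spec} give
\[
\|\bar u^k-u^\infty\|^2\le\int_{[0,\xi_0]}\frac{d\mathfrak m}{\xi}+\frac1{\xi_0}\int p_k^2\,d\mathfrak m\le Ce^{-c\xi_0^{-1/4}}\le Ce^{-ck^{1/3}}.
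\]
The case $k=0$ follows directly from \eqref{spec}. We conclude with \eqref{b3}.
\end{proof}

\begin{remark}
The triplets $\PP u^k$ belong to the admissible class of \cite{MP}, and the norm of $\U$ is stronger than the norm used there. They thus form a minimizing sequence for the original functional that converges with the rate \eqref{rate}. Restarting at $u^k$ also gives the \emph{a posteriori} bound $\|\PP u^k-\PP u^\infty\|_\U\le C\sqrt{E(u^k)}$.
\end{remark}

\begin{remark}
Theorem \ref{thS} extends to $y_0\in H$. One takes $\A=u_*+\A_0$ and $F(u_*+v)=(\rho\zeta'y_S,0)+Lv$, and convergence refers to the differences $u^k-u^\infty\in\A_0$. Indeed, for $\kappa=0$ the proof uses $u_*$ only through $F(u_*)$, which belongs to $Y$ and vanishes near $T$.
\end{remark}

\section{Controllability problem for the Navier--Stokes system}\label{s4}

We now take $\kappa=1$ in \eqref{descent}.

\begin{theorem}\label{thNS}
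Let $\kappa=1$ and $y_0\in V$.
\begin{enumerate}
\item[(i)] For each $u^0\in\A$, exactly one of the following holds:
\begin{enumerate}
\item[(a)] $[u^k]\to\infty$, and hence $\|u^k\|\to\infty$;
\item[(b)] $u^k$ converges in $X$ to some $u^\infty$, the triplet $\PP u^\infty$ is a null-controlled solution of \eqref{NS}, and \eqref{rate} holds with constants depending on $u^0$.
\end{enumerate}
\item[(ii)] For every $R_0>0$ there is $\epsilon>0$, independent of $y_0$, such that (b) holds whenever $\|u^0\|\le R_0$ and $E(u^0)\le\epsilon$. The constants in \eqref{rate} are uniform over such $u^0$. In particular, (b) holds for $u^0=u_*$ if $\|y_0\|_V$ is small enough.
\item[(iii)] The set of $u^0$ for which (b) holds is open in $\A$ and contains every zero of $E$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $R\ge2$ and $\theta=\theta_R$. We claim that there is $\delta_R>0$ such that the conditions
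\begin{equation}\label{trap}
[u^j]\le R-1,\qquad E(u^j)\le R,\qquad\|wr^j\|\,\|r^j\|\le\delta_R
\end{equation}
imply $[u^k]\le R$ for all $k\ge j$. Suppose that this bound holds from $j$ up to $k$. Apply Lemma \ref{decay} to the sequence started at $u^j$, and bound the minimum there by the geometric mean. With \eqref{b1}, this gives
\[
[u^{k+1}-u^j]\le C_R\big(\|wr^j\|\|r^j\|\big)^{1/2}\sum_{i\ge0}e^{-c_Ri^{1/5}/2}\le1
\]
if $\delta_R$ is small. The claim follows by induction.

(i) If (a) fails, there is $R\ge2+E(u^0)$ such that $[u^j]\le R-1$ for infinitely many $j$. Along these indices $\eta_j$ is bounded below, so $\nabla E(u^j)\to0$ by \eqref{dec0}. Since $\tau^{5/4}w$ is bounded, \eqref{coer} gives $\|wr^j\|\le C_R\|\nabla E(u^j)\|\to0$. Thus \eqref{trap} holds for some $j$, and the whole sequence $[u^k]$ is bounded. Proposition \ref{bounded}, with a larger $R$, and Lemma \ref{basic} give (b).

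(ii) By \eqref{b1}, there is $R\ge2$, depending only on $R_0$, such that $[u^0]\le R-1$. Then \eqref{trap} holds at $j=0$ if $\epsilon\le\min(1,\delta_R/2)$. Proposition \ref{bounded} applies, and it also bounds $\|wu^k\|$ in terms of $R_0$. So \eqref{b3} gives \eqref{rate} with uniform constants. Finally, $\|u_*\|$ and $E(u_*)$ tend to zero with $\|y_0\|_V$.

(iii) Zeros of $E$ are fixed points of \eqref{descent}. If (b) holds for $u^0$, take $R_0>\sup\|u^k\|$, and then $j$ with $E(u^j)<\epsilon(R_0)$. The iterate $u^j$ depends continuously on $u^0$. Hence (ii) applies to the $j$-th iterate of every nearby guess.
\end{proof}

\begin{remark}
A recent preprint of Huang, Liu and Zhuo \cite[Theorem 4]{HLZ} gives, for every $y_0\in V$, a solution $(y,\pi,f)\in\U$ of the Navier--Stokes system \eqref{NS} that vanishes near $t=T$. Then $(y,\pi,f,0)$ is a zero of $E$. Granting that result, which we use nowhere else, the open set in (iii) is nonempty for data of any size. We do not exclude case (a) for guesses far from the zeros of $E$.
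\end{remark}

\section{The linearized system: proof of Proposition \ref{inverse}}\label{s5}

We must bound $y_t$, $\nabla^2y$ and $\nabla\pi$ with the same space-dependent weight as the source. This does not follow from a weighted $L^2$ bound and local regularity, because the pressure is nonlocal. We control a heat equation, correct its divergence by a gradient, and then correct the boundary values by a Stokes flow. This is a primal counterpart of the chain of estimates used for the adjoint system by Fern\'andez-Cara, Guerrero, Imanuvilov and Puel \cite{FGIP}.

We use the standard $H^2$ estimates for the steady and unsteady Stokes systems \cite{Temam}, and two Carleman inequalities. Both hold for each sufficiently large $\lambda$. Let $\beta^*=\max\beta$, which is the value of $\beta$ on $\Gamma$, and let $\rho^*=e^{\tau\beta^*}$.

\smallskip
\emph{The parabolic inequality.} Let $\ell$ be smooth and concave on $[0,T]$, with $\ell(t)=\ell(T-t)$ and $\ell(t)=t$ on $[0,T/4]$. Put $\tilde\tau=s\ell^{-8}$ and $\tilde\rho=e^{\tilde\tau\beta}$. Then $\tilde\tau\ge\tau$, with equality for $t\ge3T/4$. By \cite{IPY} (see the statement in \cite[Lemma 2.1]{Car}, with time reversed and rescaled), for $s$ large and $\varphi\in W(0,T)$,
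\[
\|\tilde\tau^{1/2}\tilde\rho^{-1}\varphi\|_Q\le C\|\tilde\tau^{-1}\tilde\rho^{-1}(\varphi_t+\nu\Delta\varphi)\|_Q+C\|\tilde\tau^{1/2}\tilde\rho^{-1}\varphi\|_{L^2(q_T)},
\]
with $C$ independent of $s$. We apply this to $\tilde\tau^{-7/4}\varphi$ and absorb the commutator for $s$ large:
\begin{equation}\label{CP}
\|\tilde\tau^{-5/4}\tilde\rho^{-1}\varphi\|_Q\le C\|\tilde\tau^{-11/4}\tilde\rho^{-1}(\varphi_t+\nu\Delta\varphi)\|_Q+C\|\tilde\tau^{-5/4}\tilde\rho^{-1}\varphi\|_{L^2(q_T)}.
\end{equation}

\emph{The elliptic inequality} of Imanuvilov and Puel \cite{IP}. Put $\rho_\mu=e^{\mu\beta}$. There are $C$ and $\mu_0\ge2$ such that, if $\mu\ge\mu_0$, $\sigma\in H^1(\Omega)$ and $\Delta\sigma=g_0+\nabla\cdot g$ with $g_0,g\in L^2(\Omega)$, then
\begin{equation}\label{CE}
\begin{aligned}
\|\rho_\mu^{-1}\sigma\|_{1,\mu}\le C\Big(&\mu^{-1/2}\|\rho_\mu^{-1}g_0\|_0+\mu^{1/2}\|\rho_\mu^{-1}g\|_0+\mu^{1/4}e^{-\mu\beta^*}\|\sigma\|_{H^{1/2}(\Gamma)}\\
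&+\|\rho_\mu^{-1}\nabla\sigma\|_{L^2(\omega_0)}+\mu\|\rho_\mu^{-1}\sigma\|_{L^2(\omega_0)}\Big).
\end{aligned}
\end{equation}
The parameter $s$ is fixed so that \eqref{CP} holds and $\tau\ge\mu_0+1$.

\begin{lemma}\label{ell}
For $\mu\ge\mu_0$ there are linear maps $P_\mu:H^1(\Omega)'\to H^1_0(\Omega)$ and $b_\mu:H^1(\Omega)'\to H^{-1/2}(\Gamma)$ such that
\[
\mu^{-1/2}\|\rho_\mu P_\mu h\|_{1,\mu}+\mu^{-1/4}e^{\mu\beta^*}\|b_\mu h\|_{H^{-1/2}(\Gamma)}\le C\|\rho_\mu h\|_{-1,\mu}.
\]
If $h\in H^1(\Omega)$, then $p=P_\mu h$ satisfies $\Delta p=h$ outside $\omega_1$, $\partial_np=b_\mu h$ on $\Gamma$, and
\[
\|\rho_\mu p\|_{3,\mu}\le C\mu^{1/2}\|\rho_\mu h\|_{1,\mu}.
\]
\end{lemma}

\begin{proof}
Let $\|\cdot\|_*$ be the norm on $H^{-1}(\Omega)$ dual to the norm $\|\rho_\mu\,\cdot\|_{1,\mu}$ on $H^1_0(\Omega)$. By the Riesz theorem, we can write $\Delta\sigma=g_0+\nabla\cdot g$ with
\[
\mu^{-1}\|\rho_\mu^{-1}g_0\|_0+\|\rho_\mu^{-1}g\|_0\le C\|\Delta\sigma\|_*.
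\]
So the first two terms on the right of \eqref{CE} can be replaced by $\mu^{1/2}\|\Delta\sigma\|_*$. The right side is then equivalent to a Hilbert norm of $(\Delta\sigma,\sigma|_\Gamma,\sigma|_{\omega_0})$ in $H^{-1}(\Omega)\times H^{1/2}(\Gamma)\times H^1(\omega_0)$.

Since $|\langle h,\sigma\rangle|\le\|\rho_\mu h\|_{-1,\mu}\|\rho_\mu^{-1}\sigma\|_{1,\mu}$, the number $\langle h,\sigma\rangle$ is a linear functional of this triplet, of norm at most $C\|\rho_\mu h\|_{-1,\mu}$. Its extension of least norm depends linearly on $h$. The first two components $p_0\in H^1_0(\Omega)$ and $b\in H^{-1/2}(\Gamma)$ of the extension obey the first estimate of the lemma, and
\[
\langle h,\sigma\rangle=-\int_\Omega\nabla p_0\cdot\nabla\sigma+\langle b,\sigma\rangle_\Gamma\qquad\text{if }\sigma\in H^1(\Omega)\text{ vanishes on }\omega_0.
\]
Fix a smooth $\chi_1$ that vanishes near $\overline{\omega_0}$ and equals $1$ outside a compact subset of $\omega_1$. Set $P_\mu h=\chi_1p_0$ and $b_\mu h=b$.

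Let $h\in H^1(\Omega)$. Outside $\overline{\omega_0}$ we have $\Delta p_0=h$, so $\tilde p=\rho_\mu p_0$ satisfies there
\[
\Delta\tilde p=\rho_\mu h+2\mu\nabla\beta\cdot\nabla\tilde p+(\mu\Delta\beta-\mu^2|\nabla\beta|^2)\tilde p.
\]
We apply the local $H^2$ estimate for the Dirichlet problem, and then the $H^3$ estimate, up to $\Gamma$. They give
\[
\|\chi_1\tilde p\|_{3,\mu}\le C\big(\|\rho_\mu h\|_{1,\mu}+\mu^2\|\tilde p\|_{1,\mu}\big)\le C\mu^{1/2}\|\rho_\mu h\|_{1,\mu}.
\]
Green's formula gives $b=\partial_np_0$.
\end{proof}

The next lemma solves the Stokes system up to an error that decays faster than the source by a factor $\tau^{-1/8}$.

\begin{lemma}\label{param}
If $\|\tau^{5/4}r\|\le1$, there are $v\in\A_0$ and $g\in L^2(Q_T)$ such that
\[
Lv=r+(g,0),\qquad\|v\|+\|\tau^{11/8}g\|_Q\le C.
\]
\end{lemma}

\begin{proof}
Write $r=(\rho G,\HN\phi)$ with $\phi\in\K$, and let $G_1=G1_{\{t>3T/4\}}$.

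\emph{Step 1: the heat equation.} By \eqref{CP} and the Hahn--Banach theorem, there are $y_1$ and $f$ such that
\[
\|\tilde\tau^{11/4}\tilde\rho y_1\|_Q+\|\tilde\tau^{5/4}\tilde\rho f\|_{L^2(q_T)}\le C,\qquad
-\iint_{Q_T}y_1\cdot(\varphi_t+\nu\Delta\varphi)=\iint_{Q_T}(G_1+f1_\omega)\cdot\varphi
\]
for all $\varphi\in W(0,T)$. Hence $y_1$ is the solution in $W(0,T)$ of $\partial_ty_1-\nu\Delta y_1=G_1+f1_\omega$ with $y_1(0)=0$. The function $z=\tau^{3/4}\rho y_1$ satisfies $\|\tau^2z\|_Q\le C$ and
\[
|z_t-\nu\Delta z|\le\tau^{3/4}\rho|G_1+f1_\omega|+C\tau|\nabla z|+C\tau^2|z|.
\]
Use maximal regularity on $(0,t)$ together with $\|\tau\nabla z\|_0^2\le\|\tau^2z\|_0\|\Delta z\|_0$, and let $t\to T$. This gives $\|z\|_Z\le C$.

\emph{Step 2: the divergence.} Apply \eqref{idN} to $\tau^{3/4}\phi$. The commutator is absorbed because $\tau'/\tau^3\le1/2$, and we get $\|\tau^{3/4}\phi\|_\K\le C$. Put
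\[
h=\rho^{-1}\phi-\nabla\cdot y_1,\qquad M(t)=\|\rho h\|_{1,\tau}+\|\rho h_t\|_{-1,\tau}.
\]
Then $h(0)=0$, and Step 1 gives
\begin{equation}\label{M}
\int_0^T\tau^{3/2}M^2\,dt\le C.
\end{equation}
Choose $\vartheta\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\vartheta(\cdot-j)=1$, and define
\[
p(t)=\sum_j\vartheta(\tau(t)-j)P_jh(t),\qquad b(t)=\sum_j\vartheta(\tau(t)-j)b_jh(t).
\]
Both vanish at $t=0$. Moreover $\Delta p=h$ outside $\omega_1$, and $\nabla p=bn$ on $\Gamma$. For $|\tau-j|\le1$, the weighted norms with parameters $\tau$ and $j$ are uniformly equivalent. Differentiating $\vartheta(\tau-j)$ costs a factor $\tau'\le\tau^2$, and $\tau^2\|\rho h\|_{-1,\tau}\le M$. So Lemma \ref{ell} gives
\begin{gather}
\|\rho p\|_{3,\tau}+\|\rho p_t\|_{1,\tau}\le C\tau^{1/2}M,\label{p}\\
\rho^*\big(\tau^2\|b\|_{H^{-1/2}(\Gamma)}+\|b_t\|_{H^{-1/2}(\Gamma)}\big)\le C\tau^{1/4}M.\label{blow}
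\end{gather}
Since $\rho^*b=\partial_n(\rho p)$, the trace theorem and \eqref{p} also give
\begin{equation}\label{bhigh}
\rho^*\big(\|b\|_{H^{3/2}(\Gamma)}+\tau\|b\|_{H^{1/2}(\Gamma)}\big)\le C\tau^{1/2}M.
\end{equation}

\emph{Step 3: the boundary values.} Fix $\chi_0\in C_c^\infty(\omega_0)$ with integral $1$. At each time solve
\[
-\nu\Delta a+\nabla\varpi=0,\qquad\nabla\cdot a=\chi_0\int_\Gamma b,\qquad a|_\Gamma=bn,\qquad\int_\Omega\varpi=0.
\]
We have $\|a\|_{H^j}+\|\varpi\|_{H^{j-1}}\le C\|b\|_{H^{j-1/2}(\Gamma)}$ for $j=1,2$. Next, let $\varphi\in V$ solve $-\nu\Delta\varphi+\nabla\sigma=a$ with $\int\chi_0\sigma=0$. Integration by parts gives
\[
\|a\|_0^2=\int_\Gamma(\sigma-\nu\,\partial_n\varphi\cdot n)\,b\le C\|a\|_0\|b\|_{H^{-1/2}(\Gamma)}.
\]
So the map $b\mapsto a$, which does not depend on time, is also bounded from $H^{-1/2}(\Gamma)$ to $L^2(\Omega)$. Hence $a(0)=0$, and \eqref{blow} and \eqref{bhigh} give
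\begin{equation}\label{a}
\rho^*\big(\|a\|_{2,\tau}+\|\varpi\|_{1,\tau}\big)\le C\tau^{1/2}M,\qquad\rho^*\big(\tau^2\|a\|_0+\|a_t\|_0\big)\le C\tau^{1/4}M.
\end{equation}

Put $m=e^\tau\rho^*$. Define $(y_2,q)$ on $[0,T)$, with $q$ of mean zero, by
\[
(my_2)_t-\nu\Delta(my_2)+\nabla(mq)=(ma)_t,\qquad\nabla\cdot y_2=0,\qquad y_2|_\Gamma=0,\qquad y_2(0)=0.
\]
Apply maximal regularity to this system and to its primitive in time. Uniformly in $t<T$,
\begin{gather*}
\int_0^t\big(\|(my_2)_t\|_0^2+\|my_2\|_{H^2}^2+\|mq\|_{H^1}^2\big)\le C\int_0^t\|(ma)_t\|_0^2,\\
\int_0^t\|my_2\|_0^2\le C\int_0^t\|ma\|_0^2.
\end{gather*}
By superposition in $t$, such inequalities remain true with any nonnegative nonincreasing weight inside the integrals. We use $\tau e^{-2\tau}$ in the first and $\tau^5e^{-2\tau}$ in the second; both are nonincreasing because $\tau\ge3$. By \eqref{a}, both right sides are then at most $C\int_0^T\tau^{3/2}M^2$. With \eqref{M} and interpolation, we obtain
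\begin{equation}\label{y2}
\int_0^T\tau(\rho^*)^2\big(\|y_2\|_{2,\tau}^2+\|\partial_ty_2\|_0^2+\|q\|_{H^1}^2+\tau^4\|a\|_0^2\big)dt\le C.
\end{equation}
The properties of $\psi$ imply $\beta\le\beta^*-c\operatorname{dist}(\cdot,\Gamma)$. The trace inequality on surfaces parallel to $\Gamma$ then gives $\|\rho q\|_0\le C\tau^{-1/2}\rho^*\|q\|_{H^1}$. Consequently
\begin{equation}\label{q}
\|\rho q\|_{1,\tau}\le C\tau^{1/2}\rho^*\|q\|_{H^1}.
\end{equation}

\emph{Step 4: conclusion.} Let $v=(y,\pi,f,e)$, where
\[
y=y_1+\nabla p-a+y_2,\qquad\pi=\nu\Delta p-p_t-\varpi+q,\qquad e=\nabla\cdot y-\rho^{-1}\phi.
\]
The field $y$ vanishes on $\Sigma_T$ and at $t=0$. Step 1 and \eqref{M}, \eqref{p}, \eqref{a}, \eqref{y2}, \eqref{q} bound the contributions of $y$, $\pi$ and $f$ to $\|v\|$. Then $\rho e=\rho\nabla\cdot y-\phi$ is bounded in $\K$, so $v\in\A_0$ and $\|v\|\le C$.

The function $e=\Delta p-h-\chi_0\int_\Gamma b$ vanishes outside $\omega_1$. Thus $\chi e=e$, and the second component of $Lv$ is $\HN\phi$. Adding the equations gives
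\[
y_t-\nu\Delta y+\nabla\pi-f1_\omega=G_1+\frac{m'}{m}(a-y_2).
\]
So $Lv=r+(g,0)$ with $g=\rho(G_1-G)+(1+\beta^*)\tau'\rho(a-y_2)$. The first term is supported in $t\le3T/4$, where $\tau$ is bounded. For the second we use $\tau^{11/8}\tau'\le\tau^{5/2}$ and \eqref{y2}. This gives $\|\tau^{11/8}g\|_Q\le C$.
\end{proof}

Sources that vanish near $T$ are treated by controlling on successive intervals, as in the source term method of \cite{LTT}.

\begin{lemma}\label{compact}
Let $\kappa[u]\le R$ and $0<t_0<T$. If $g\in L^2(Q_T)$ vanishes for $t>t_0$, there is $v\in\A_0$ with $\TT_uv=(g,0)$ and $\|v\|\le C_{R,t_0}\|g\|_Q$.
\end{lemma}

\begin{proof}
Let $\bar y$ be the velocity of $u$. We look for $v=(y,\pi,f,0)$ with $y(0)=0$ and
\[
y_t-\nu\Delta y+\kappa\big[(\bar y\cdot\nabla)y+(y\cdot\nabla)\bar y\big]+\nabla\pi=\rho^{-1}g+f1_\omega,\qquad\nabla\cdot y=0.
\]
Test with the Stokes operator applied to $y$ and use \eqref{prod}. This shows that on every interval $I\subset(0,T)$ the direct problem is well-posed in $W(I)\times L^2(I;H^1)$, for initial data in $V$ and sources in $L^2$, with a constant $C_R$.

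Put $t_j=T-1/j$ for $j\ge j_0$, where $j_0\ge1$ is such that $t_{j_0}>t_0$. Take $f=0$ before $t_{j_0}$. On $I_j=(t_j,t_{j+1})$, let $f$ be the Stokes null control for the datum $y(t_j)$ given by Theorem \ref{cost}. Then
\begin{equation}\label{Ij}
\|y\|_{W(I_j)}+\|\pi\|_{L^2(I_j;H^1)}+\|f\|_{L^2(\omega\times I_j)}\le C_Re^{Cj^2}\|y(t_j)\|_V.
\end{equation}
By linearity, $y(t_{j+1})$ is the final value of the Stokes flow on $I_j$ with zero initial datum and source $-\kappa[(\bar y\cdot\nabla)y+(y\cdot\nabla)\bar y]$. On $I_j$ we have $\kappa\|\bar y\|_{H^1}\le Re^{-sj^8}$. Therefore
\[
\|y(t_{j+1})\|_V\le C_Re^{Cj^2-sj^8}\|y(t_j)\|_V,
\]
and so $\|y(t_j)\|_V\le C_{R,t_0}e^{-cj^9}\|g\|_Q$. Since $\tau^2\rho\le e^{Cj^8}$ on $I_j$, the bounds \eqref{Ij} remain summable after the weights are inserted.
\end{proof}

\begin{proof}[Proof of Proposition \ref{inverse}]
Let $\|\tau^{5/4}r\|\le1$ and take $v$ from Lemma \ref{param}. By \eqref{b2} with $\theta=0$,
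\[
\TT_uv=r+(\tilde g,0),\qquad\|\tau^{11/8}\tilde g\|_Q\le CR.
\]
Choose $t_0=t_0(R)$ with $CR\,\tau(t_0)^{-1/8}\le1/2$. Let $\tilde v$ be given by Lemma \ref{compact} for the source $\tilde g1_{\{t<t_0\}}$. Then
\[
\|v-\tilde v\|\le C_R,\qquad\big\|\tau^{5/4}\big(r-\TT_u(v-\tilde v)\big)\big\|\le\tfrac12.
\]
We repeat the construction on the remaining residual and sum the geometric series. This gives an exact solution of norm at most $2C_R$.
\end{proof}

\end{document}
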